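# Approximate Control of Linear Oscillators by One Repeated Charge-Balanced Pulse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop stimulators repeat a short charge-balanced pulse. In a discrete-time linear system of dimension $n$, exact controllability by a repeated biphasic pulse requires $n$ adjustable amplitudes. We ask how far this number can be lowered if a small terminal error is accepted and the period and the number of pulses can be chosen. It can be lowered to zero: one fixed pulse gives approximate controllability if and only if the system is undamped and nonresonant and the pulse excites every mode. For almost every target, the minimum energy for accuracy $\varepsilon$ is then $\varepsilon^{-n/(n+2)+o(1)}$. For $d<n$ adjustable amplitudes, we prove matching lower and upper bounds for almost every system of $n/2$ oscillators and almost every target. Without damping, the least error within $N$ steps is $N^{-1/(n-d)+o(1)}$. With damping rate $\delta$ and unlimited time, it is $\delta^{1/(n-d)+o(1)}$ as $\delta$ tends to zero along a prescribed, exponentially decreasing sequence.

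## 1. Introduction

Implanted stimulators must inject zero net charge in each cycle. Most of them deliver a biphasic pulse, rest, and deliver the same pulse again. The operator sets only a few numbers: the amplitudes, the period and the length of the train. It is natural to ask how much of a high-dimensional state so few settings can control.

Qin, Liu and van Gerven (2025) modeled such inputs as identical zero-sum blocks of length $h$ acting on a linear system $(A,B)$. Their Theorem 18 proves controllability by a repeated biphasic pulse under spectral conditions and $\operatorname{rank}B=n$. They ask for less restrictive conditions. Longer waveforms can help, as their Example 20 shows, but these leave the charge unbalanced for longer. We keep the biphasic pulse and determine what its timing can achieve.

**Related work.** Ruan et al. (2026) give necessary and sufficient conditions for controllability with non-repetitive blocks whose fixed length exceeds the index of the zero eigenvalue. They also design feedback that stabilizes charge-balanced periodic orbits. Tamekue et al. (2025) study constant inputs over a given horizon, where the reachable set of a linear model is an affine subspace. Dense reachable sets are known in quantized control (Chitour and Piccoli, 2001; Bicchi et al., 2002), but there the input may be any word over a finite alphabet. Ernst (2012) proved that a subspace with a dense orbit under a real $n\times n$ matrix has dimension at least $n/2$, and attained this bound with rationally independent rotations. We use such rotations too. Our quantitative proofs rely on two classical tools: variance estimates through greatest common divisors (see Harman, 1998) and Diophantine transference (Cassels, 1957).

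**Contribution.** We characterize the systems that a single fixed pulse controls approximately (Theorem 4). Such systems exist in every even dimension, although the input is specified by just two integers. We find their minimum-energy exponent for almost every target (Theorem 7). For $d<n$ adjustable amplitudes, we bound the accuracy of pulse trains in arbitrary linear systems (Theorem 8). We then show that almost every undamped or lightly damped system of oscillators attains these bounds up to logarithmic factors (Theorem 9 and Corollary 11). For these systems, each missing amplitude costs one power of $1/\varepsilon$, both in the steering time and in the decay time that the system must have.

## 2. Problem Formulation

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
Let $\mathcal V\subseteq\mathbb R^m$ be an affine subspace of dimension $d$. It is the set of permitted amplitude vectors.

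**Assumption 1.** The input is a *train* of $b\ge1$ copies of the block $(0,\dots,0,v,-v)$ of length $h\ge2$, where $v\in\mathcal V$.

The injected charge is thus withdrawn after one step, whatever the period $h$. The choice $h=2$, $\mathcal V=\mathbb R^m$ is the setting of Theorem 18 of Qin et al. (2025). The choice $d=0$ fixes the pulse completely.

A train has duration $hb$ and energy $2b\|v\|^2$. With $G:=(A-I)B$, it ends at
$$x(h,b,v)=A^{hb}x_0+\sum_{p=0}^{b-1}A^{hp}Gv. \tag{2}$$
If $I-A^h$ is invertible, then
$$x(h,b,v)=z+A^{hb}(x_0-z),\qquad z=(I-A^h)^{-1}Gv. \tag{3}$$

The endpoints (2) form a countable union of affine subspaces of dimension at most $\min\{d,\operatorname{rank}B\}$. Exact controllability by trains therefore forces $d\ge n$ and $\operatorname{rank}B=n$. This leads to the following notion.

**Definition 2.** Given $x_0$, $x_f$ and $2\le N\le\infty$, let
$$\mathcal E(N):=\inf\{\|x(h,b,v)-x_f\|:\ h\ge2,\ b\ge1,\ hb\le N,\ v\in\mathcal V\}.$$
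The system is *approximately controllable by trains* if $\mathcal E(\infty)=0$ for all $x_0,x_f$.

When $n=2k$ and $A$ has $k$ distinct pairs of nonreal eigenvalues, we use modal coordinates. These identify $\mathbb R^n$ with $\mathbb C^k$ so that $A$ multiplies the $j$th coordinate by an eigenvalue $\lambda_j$. Operations on vectors in $\mathbb C^k$ are componentwise.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\omega\|_{\mathbb T}$ be the maximum-norm distance from $\omega$ to the integer lattice. Put $\mathbf e(\omega):=\exp(2\pi\mathrm i\omega)$ and, when no coordinate of $\omega\in\mathbb T^k$ is zero,
$$P(\omega):=\frac1{1-\mathbf e(\omega)}=\frac12+\frac{\mathrm i}2\cot(\pi\omega). \tag{4}$$

We call $A$ *undamped and nonresonant* if $n=2k$ and its eigenvalues are $e^{\pm2\pi\mathrm i\theta_j}$, $j=1,\dots,k$, with $1,\theta_1,\dots,\theta_k$ linearly independent over $\mathbb Q$. "Almost every" refers to Lebesgue measure. The letter $C$ denotes positive constants that may change from line to line.

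We first treat a fixed pulse, and then allow $d$ adjustable amplitudes.

## 3. Fixed pulses

In this section $\mathcal V=\{v\}$ and $\beta:=Gv$.

### 3.1 Controllability

If $A$ is undamped and nonresonant, then (3) reads $x(h,b,v)=\Psi(h\theta,hb\theta)$, where
$$\Psi(\omega,\omega'):=z+\mathbf e(\omega')(x_0-z),\qquad z=\beta P(\omega).$$
In each modal plane, the period selects the center of a rotation and the number of pulses selects its angle.

**Lemma 3.** Suppose all $\beta_j\ne0$, and let
$$\Omega:=\{x\in\mathbb C^k:\ \operatorname{Im}\big((x_j-x_{0,j})\bar\beta_j\big)\neq0\text{ for all }j\}.$$
For each $x\in\Omega$, the equation $\Psi(\omega,\omega')=x$ has exactly one solution $\Gamma(x)\in\mathbb T^k\times\mathbb T^k$. The map $\Gamma$ is smooth.

*Proof.* Work in one coordinate and drop the index. A solution must satisfy $|x-z|=|x_0-z|$, that is,
$$2\operatorname{Re}\big(\overline{(x-x_0)}\,z\big)=|x|^2-|x_0|^2. \tag{5}$$
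By (4), $z=\beta(\frac12+\mathrm is)$, where $\omega\mapsto s=\frac12\cot\pi\omega$ is a diffeomorphism from $(0,1)$ onto $\mathbb R$. Equation (5) is affine in $s$, with slope $2\operatorname{Im}((x-x_0)\bar\beta)\ne0$. It therefore determines $\omega$ uniquely and smoothly. Since $x\ne x_0$, we have $z\ne x_0$, and $\mathbf e(\omega')=(x-z)/(x_0-z)$ determines $\omega'$. □

**Theorem 4 (Necessary and sufficient condition).** For any $A$, $B$ and $\mathcal V=\{v\}$, the following are equivalent:

1. The system is approximately controllable by trains.
2. The endpoints of the trains starting at $x_0=0$ are dense in $\mathbb R^n$.
3. $A$ is undamped and nonresonant, and the pair $(A,\beta)$ is controllable.

*Proof.* Assume condition 3. Controllability means that all $\beta_j\neq0$. By Kronecker's theorem, the points $h\theta$, $h\ge2$, are dense in $\mathbb T^k$. For each fixed $h$, the numbers $1,h\theta_1,\dots,h\theta_k$ are again rationally independent, so the points $hb\theta$, $b\ge1$, are dense as well. Hence the pairs $(h\theta,hb\theta)$ are dense in $\mathbb T^k\times\mathbb T^k$. By Lemma 3, every point of the dense set $\Omega$ is a limit of endpoints. This proves condition 1, which contains condition 2.

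Now assume condition 2. The endpoints are $f_{h,b}(A)\beta$, where
$$f_{h,b}(\zeta):=1+\zeta^h+\dots+\zeta^{h(b-1)}.$$
They span $\mathbb R^n$, so $(A,\beta)$ is controllable. Thus $f\mapsto f(A)\beta$ identifies $\mathbb R[\zeta]/(\chi)$ with $\mathbb R^n$, where $\chi$ is the characteristic polynomial of $A$. Every surjective real-linear map on this quotient must send the family $\{f_{h,b}\}$ to a dense set. We apply this three times.

*Location of the eigenvalues.* For an eigenvalue $\lambda$, the values $f_{h,b}(\lambda)$ must be dense in $\mathbb R$ if $\lambda$ is real, and in $\mathbb C$ otherwise. This excludes three cases.

- If $|\lambda|<1$, the values are bounded.
- If $|\lambda|>1$, then $f_{h,1}(\lambda)=1$, while for $b\ge2$,
$$|f_{h,b}(\lambda)|\ge\frac{|\lambda|^{hb}-1}{|\lambda|^{hb/2}+1}=|\lambda|^{hb/2}-1.$$
So every bounded set contains finitely many values.
- If $\lambda$ is a root of unity, the value is the integer $b$ when $\lambda^h=1$, and otherwise lies in a fixed finite set.

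Every eigenvalue therefore has modulus one and is not a root of unity. In particular, it is nonreal, and $f_{h,b}(\lambda)\ne0$.

*Simplicity.* Write $f=f_{h,b}$ and $r=h(b-1)$. Then $f(\zeta)=\zeta^rf(1/\zeta)$, which is the linear-phase property of a symmetric filter. At an eigenvalue $\lambda$, this identity and its logarithmic derivative give
$$\frac{f(\lambda)}{\overline{f(\lambda)}}=\lambda^r,\qquad 2\operatorname{Re}\frac{\lambda f'(\lambda)}{f(\lambda)}=r. \tag{6}$$
Suppose $\lambda$ is a multiple root of $\chi$. Then $f\mapsto(f(\lambda),\lambda f'(\lambda))$ is well defined on the quotient. It is onto $\mathbb C^2$, because it is injective on real polynomials of degree at most three. But $r$ is an integer, so by (6) the images of the $f_{h,b}$ avoid a neighborhood of $(1,\frac14)$. This is a contradiction.

*Nonresonance.* The eigenvalues are now $k=n/2$ distinct conjugate pairs $e^{\pm2\pi\mathrm i\theta_j}$. With $\lambda_j=e^{2\pi\mathrm i\theta_j}$, the map $f\mapsto(f(\lambda_j))_j$ is onto $\mathbb C^k$. Suppose $\xi\cdot\theta\in\mathbb Z$ for some nonzero $\xi\in\mathbb Z^k$. By (6), the image $w$ of each $f_{h,b}$ satisfies $\prod_j(w_j/\bar w_j)^{\xi_j}=1$. This product is continuous and nonconstant on $(\mathbb C\setminus\{0\})^k$, which again contradicts density. □

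**Example 5.** Choose Gaussian primes $g_1,\dots,g_k$ whose norms are distinct rational primes congruent to $1$ modulo $4$. Put $\lambda_j=g_j/\bar g_j$. By unique factorization, $\prod_j\lambda_j^{\xi_j}=1$ only for $\xi=0$, so these rotations are nonresonant. The primes $2+\mathrm i$ and $3+2\mathrm i$ give
$$A=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}\oplus\frac1{13}\begin{bmatrix}5&-12\\12&5\end{bmatrix},\qquad B=[1\ \ 0\ \ 1\ \ 0]^\top.$$
Fix any $v\neq0$, however small. A choice of $h$ and $b$ alone steers this system from any state to within any prescribed distance of any other. The construction gives a rational single-input example in every even dimension. △

### 3.2 Minimum-energy control

We need an estimate of how soon the multiples of a random point of $\mathbb T^k$ enter a thin set. Let $S$ be a set of $q$ coordinates, $0\le q\le k$. Let $Q\subseteq\mathbb T^q$ be a product of arcs, and let $\psi:Q\to\mathbb T^{k-q}$ be continuous. For $0<\varepsilon<\frac12$, the *$\varepsilon$-tube* about the graph of $\psi$ is
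$$\{\omega\in\mathbb T^k:\ \omega_S\in Q,\ \|\omega_{S^c}-\psi(\omega_S)\|_{\mathbb T}\le\varepsilon\}.$$
Its measure is $|Q|(2\varepsilon)^{k-q}$. For $q=0$ it is a cube about a point.

**Lemma 6.** Let $M\ge1$ be an integer, and let $D_t$, $M<t\le2M$, be tubes of the same measure $\mu>0$. The set of $\theta\in\mathbb T^k$ with $t\theta\notin D_t$ for all these $t$ has measure at most $C\ln(2M)/(M\mu)$, where $C$ depends only on $k$.

*Proof.* Take $\theta$ uniformly at random, and let $Z$ count the events $t\theta\in D_t$ that occur. Its mean is $M\mu$.

Fix indices $s\le t$ and put $r=t/\gcd(s,t)$. Add to $\theta$ an independent uniform element of $(t^{-1}\mathbb Z/\mathbb Z)^k$. This preserves the law of $\theta$, fixes $t\theta$, and spreads $s\theta$ uniformly over a coset of $(r^{-1}\mathbb Z/\mathbb Z)^k$.

An arc of length $\ell$ contains at most a fraction $\ell+1/r$ of a coset of $r^{-1}\mathbb Z/\mathbb Z$. Count first in the coordinates in $S$ and then in the others. The fraction of the coset lying in $D_s$ is at most $\prod_j(\ell_j+1/r)\le\mu+2^k/r$, where $\ell_j\le1$ are the arc lengths defining $D_s$. The two events therefore have covariance at most $2^k\mu\gcd(s,t)/t$.

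The sum $\sum_{s=1}^t\gcd(s,t)/t$ is at most the number of divisors of $t$. Summing over $t\le2M$ gives $\operatorname{Var}Z\le2^{k+2}\mu M(1+\ln2M)$. Chebyshev's inequality completes the proof. □

Let $J(\varepsilon)$ be the least energy of a train that ends within $\varepsilon$ of $x_f$, with no limit on its duration.

**Theorem 7.** Under condition 3 of Theorem 4, for every $x_0$ and almost every $x_f$,
$$J(\varepsilon)=\varepsilon^{-n/(n+2)+o(1)}\qquad(\varepsilon\to0).$$

*Proof.* Almost every $(\gamma,\gamma')\in\mathbb T^k\times\mathbb T^k$ has the following two properties.

(a) There is $C$ such that $\|b\gamma-\gamma'\|_{\mathbb T}\ge C^{-1}(b\ln^22b)^{-1/k}$ for all $b\ge1$.

(b) For all large $i$, some $b\in(2^i,2^{i+1}]$ has $\|b\gamma-\gamma'\|_{\mathbb T}\le(i^32^{-i})^{1/k}$.

To see this, fix $\gamma'$. Property (a) follows from the Borel–Cantelli lemma, since $\sum_b(b\ln^22b)^{-1}<\infty$ and almost surely $b\gamma\ne\gamma'$ for all $b$. By Lemma 6, (b) fails at stage $i$ on a set of measure $O(i^{-2})$, which is also summable.

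The smooth map $\Psi$ sends null sets to null sets. Hence, for almost every $x_f$, we have $x_f\in\Omega$, and $(\gamma,\gamma')=\Gamma(x_f)$ satisfies (a) and (b).

Suppose a train ends within a small distance $\varepsilon$ of $x_f$. By Lemma 3, $(h\theta,hb\theta)$ is within $C\varepsilon$ of $(\gamma,\gamma')$. Thus $\|b\gamma-\gamma'\|_{\mathbb T}\le C(b+1)\varepsilon$, and (a) yields
$$b^{k+1}\ln^22b\ge C^{-1}\varepsilon^{-k}.$$

Conversely, take $b$ from (b). There is $\omega$ with $b\omega=\gamma'$ and $\|\omega-\gamma\|_{\mathbb T}\le\|b\gamma-\gamma'\|_{\mathbb T}/b$. Keeping $b$ fixed, choose $h$ with $h\theta$ sufficiently close to $\omega$. The resulting train has at most $2^{i+1}$ pulses and error at most $Ci^{3/k}2^{-i(k+1)/k}$.

The energy is $2b\|v\|^2$ and $k/(k+1)=n/(n+2)$, so the two bounds prove the claim. □

The energy exponent is below one in every dimension. The time exponent, as we show next, grows linearly with $n$.

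## 4. Adjustable pulses

From now on $0\le d<n$, and $c:=n-d$ is the number of missing amplitudes. Fixed pulses are the case $c=n$.

### 4.1 Limits of reachability

**Theorem 8 (Lower bound).** Let $A$ and $B$ be arbitrary. Let $\|x_0\|\le R$, $0<\varepsilon\le\frac12$, and let $N\ge2$ be an integer. Then
$$\operatorname{vol}\{x_f:\ \|x_f\|\le R,\ \mathcal E(N)<\varepsilon\}\le C\varepsilon^cN\ln N, \tag{7}$$
where $C$ depends only on $n$ and $R$. If $\|A^t\|\le\varepsilon$ for all $t>N$, then (7) also holds with $\mathcal E(\infty)$ in place of $\mathcal E(N)$.

*Proof.* There are at most $\sum_{h=2}^NN/h\le N\ln N$ pairs with $hb\le N$. For each, the endpoints lie in an affine subspace of dimension $d$. Its $\varepsilon$-neighborhood meets the ball in volume at most $(2R)^d(2\varepsilon)^c$. This proves (7).

Under the additional hypothesis, $A$ is Schur stable, so (3) applies. Let $x$ be an endpoint with $hb>N$ and $\|x\|\le R+1$. From $x-x_0=(I-A^{hb})(z-x_0)$ we get $\|z-x_0\|\le2(2R+1)$. Hence $\|x-z\|\le C\varepsilon$.

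If $h\le N$, then $z\in(I-A^h)^{-1}G\mathcal V$. If $h>N$, then $\|z-Gv\|=\|A^hz\|\le C\varepsilon$. So all such endpoints lie within $C\varepsilon$ of at most $N$ further affine subspaces of dimension at most $d$. The same volume estimate applies to these. □

Apply (7) with $N=2^i$ and $\varepsilon^c=2^{-i}i^{-3}$. The Borel–Cantelli lemma and the monotonicity of $\mathcal E$ show that, for every system, every $x_0$ and almost every $x_f$,
$$\mathcal E(N)\ge C^{-1}(N\ln^3N)^{-1/c}\quad\text{for all large }N. \tag{8}$$

### 4.2 Attaining the limits

Let $n=2k$ and fix relative damping rates $\sigma_1,\dots,\sigma_k>0$. In modal coordinates, consider
$$A_\delta=\operatorname{diag}\big(e^{-\delta\sigma_j+2\pi\mathrm i\theta_j}\big)_{j=1}^k,\qquad B\in\mathbb C^{k\times m}, \tag{9}$$
with $\theta\in\mathbb T^k$ and $\delta\ge0$. The inputs remain real. Write $\mathcal E_\delta$ for the error of this system.

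**Theorem 9 (Upper bound).** Fix $\mathcal V\ne\{0\}$ of dimension $d<n$, states with $|x_{0,j}|\ne|x_{f,j}|$ for all $j$, and a sequence $0<\delta_i\le2^{-i}$. For almost every $(\theta,B)$ there is $C$ such that, for all large $N$ and $i$,
$$\mathcal E_0(N)\le C\Big(\frac{\ln^9N}{N}\Big)^{1/c},\qquad \mathcal E_{\delta_i}(\infty)\le C\Big(\delta_i\ln^9\frac1{\delta_i}\Big)^{1/c}.$$
If $d\ge n/2$, trains with $h=2$ achieve both bounds.

When $d<n/2$, the period has two tasks. It must place $h\theta$ in a thin set, and the multiples of that same point must fill the torus quickly. The next lemma makes these tasks compatible.

Call $\omega\in\mathbb T^k$ *$(X,\varepsilon)$-filling* if, for every $\alpha\in\mathbb T^k$, some integer $a$ with $|a|\le X$ satisfies $\|a\omega-\alpha\|_{\mathbb T}\le\varepsilon$.

**Lemma 10.** Let $X>1$ and $0<\varepsilon\le\frac12$. In any cube of side $\varepsilon$, the points that are not $(X,\varepsilon)$-filling have measure at most $C\ln(1/\varepsilon)/X$, where $C$ depends only on $k$.

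*Proof.* We use the following transference theorem (Cassels, 1957, Chapter V, Theorem XVII; see also Bugeaud and Laurent, 2005, Lemma 3). There is $\kappa=\kappa(k)\geq1$ such that $\omega$ is $(X,\varepsilon)$-filling whenever
$$\|\xi\cdot\omega\|_{\mathbb T}\ge\kappa/X\quad\text{for all }\xi\in\mathbb Z^k\text{ with }0<|\xi|_\infty\le\kappa/\varepsilon.$$

Fix such a $\xi$, and vary a coordinate $\omega_j$ with $|\xi_j|=|\xi|_\infty$. The inequality fails on a set of period $1/|\xi|_\infty$, whose length per period is at most $2\kappa/(X|\xi|_\infty)$. A segment of length $\varepsilon$ is covered by at most $\kappa+1$ periods. Inside the cube, the inequality therefore fails on measure at most $C\varepsilon^{k-1}/(X|\xi|_\infty)$. Sum over $\xi$, using $\sum|\xi|_\infty^{-1}\le C\varepsilon^{1-k}\ln(1/\varepsilon)$. □

*Proof of Theorem 9.* Put $y:=x_f-x_0$, so that all $y_j\ne0$. Let $V$ be the direction space of $\mathcal V$. Discard the null set where some $\theta_j\in\{0,\frac12\}$, and define
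$$W:=\begin{cases}(A_0-I)B,&d<k,\\-(I+A_0)^{-1}B,&d\ge k.\end{cases}$$
For each $\theta$, the map $B\mapsto W$ is a linear isomorphism. The errors are Borel functions of the data, being infima of continuous functions. By Fubini's theorem, it suffices to prove the bounds for almost every $W$ and, given $W$, for almost every $\theta$. With $W$ fixed, the tubes constructed below do not depend on $\theta$.

Let $\varepsilon$ be small and $L:=\ln(1/\varepsilon)$. We treat together the *undamped case* $\delta=0$ and the *damped case* $\delta=\varepsilon^cL^{-9}$.

*Claim.* For almost every $W$, and all $\theta$ outside a set of measure at most $CL^{-2}$, some train has error $O(\varepsilon)$. In the undamped case, its duration is at most $C\varepsilon^{-c}L^9$. Here $C$ is independent of $\theta$ and $\varepsilon$. The constant in $O(\varepsilon)$ may depend on $\theta$, but not on $\varepsilon$.

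*Step 1: the required phases when $d<k$.* Fix a nonzero $v_0\in\mathcal V$. Consider the equation
$$z+e^{-\tau\sigma}\mathbf e(\omega')(x_0-z)=x_f,\qquad z=P(\omega)\,Wv, \tag{10}$$
in which $\tau$ represents the total damping $\delta hb$.

Call the $j$th row $W_j$ of $W$ *admissible* if $\operatorname{Im}(y_j\overline{W_jv_0})\ne0$. For almost every $W$, all rows are admissible. Lemma 3 then solves (10) at $(\tau,v)=(0,v_0)$. Taking moduli in (10) gives
$$F_j:=|x_{f,j}-z_j|^2-e^{-2\tau\sigma_j}|x_{0,j}-z_j|^2=0.$$
As in Lemma 3, $\partial F_j/\partial\omega_j\neq0$ at this solution. The implicit function theorem gives a smooth solution $\omega=\gamma(\tau,v)$ near $(0,v_0)$ in $\mathbb R\times\mathcal V$. Equation (10) then determines a smooth $\omega'=\gamma'(\tau,v)$. We restrict $(\tau,v)$ to a small compact neighborhood, on which each $\gamma_j$ stays away from $0\in\mathbb T$.

*Step 2: $\gamma$ is an immersion for almost every $W$.* Differentiating $F_j=0$ at $(0,v_0)$ shows that the differential of $\gamma_j$ is a nonzero multiple of
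$$\ell_j(\dot\tau,\dot v):=\operatorname{Re}\big(\bar y_jP(\gamma)_jW_j\dot v\big)-\sigma_j|x_{0,j}-z_j|^2\dot\tau,\qquad(\dot\tau,\dot v)\in\mathbb R\times V.$$
This functional depends only on the row $W_j$. By (5), it depends rationally on the real and imaginary parts of that row.

Given a nonzero $(\dot\tau,\dot v)$, we find an admissible row with $\ell_j(\dot\tau,\dot v)\ne0$. Take $w$ on the perpendicular bisector of $x_{0,j}$ and $x_{f,j}$ with $\operatorname{Im}(y_j\bar w)\neq0$. This excludes only one point of the line. Any row with $W_jv_0=2w$ is admissible and has $P(\gamma)_j=\frac12$ and $z_j=w$. There are two cases.

- If $\dot v\notin\mathbb Rv_0$, then $W_j\dot v$ can still be chosen freely, so $\ell_j(\dot\tau,\dot v)$ can be made nonzero.
- If $\dot v=\alpha v_0$, then (5) gives
$$\ell_j(\dot\tau,\dot v)=\tfrac\alpha2\big(|x_{f,j}|^2-|x_{0,j}|^2\big)-\sigma_j|x_{0,j}-w|^2\dot\tau.$$
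If this vanished for all permitted $w$, we would get $\dot\tau=0$. Then $\alpha=0$, because $|x_{f,j}|\ne|x_{0,j}|$.

Since $d+1\le k$, we can choose $d+1$ rows in turn, each reducing the dimension of the common kernel of the $\ell_j$ by one. Some $(d+1)\times(d+1)$ minor is therefore a nonzero rational function of $W$. For almost every $W$, it follows that $\gamma$ is an immersion near $(0,v_0)$.

*Step 3: choosing the period.* In the undamped case, restrict $\gamma$ to $\tau=0$ and put $q=d$. In the damped case, restrict it to $\tau>0$ and put $q=d+1$. By Step 2, the image contains the graph of a Lipschitz map over a cube in $q$ of the coordinates. Let $D$ be the $\varepsilon$-tube about this fixed graph. Its measure is a constant times $\varepsilon^{k-q}$, and it is covered by at most $C\varepsilon^{-q}$ cubes of side $\varepsilon$. Set
$$M:=\lceil\varepsilon^{q-k}L^3\rceil,\qquad X:=\varepsilon^{-k}L^6.$$

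By Lemma 6, outside a set of $\theta$ of measure at most $CL^{-2}$, some $h\in(M,2M]$ has $h\theta\in D$.

By Lemma 10, the points of $D$ that are not $(X,\varepsilon)$-filling have measure at most $C\varepsilon^{k-q}L^{-5}$. Multiplication by $h$ preserves measure. So the set of $\theta$ for which $h\theta$ is such a point for some $h\in(M,2M]$ has measure at most $CM\varepsilon^{k-q}L^{-5}\le CL^{-2}$.

Outside these two sets, we obtain $h\in(M,2M]$ and $(\tau,v)$ such that
$$\|h\theta-\gamma(\tau,v)\|_{\mathbb T}\le\varepsilon\quad\text{and}\quad h\theta\text{ is }(X,\varepsilon)\text{-filling}.$$

*Step 4: choosing the number of pulses.* Put $b_*=0$ in the undamped case and $b_*=\tau/(\delta h)$ in the damped case. Let $b_0:=\lceil b_*+X\rceil+1$. Apply the filling property to $\gamma'(\tau,v)-b_0h\theta$. It gives an integer $b$ with
$$1\le b-b_*\le2X+2,\qquad\|hb\theta-\gamma'(\tau,v)\|_{\mathbb T}\le\varepsilon.$$
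In the undamped case, $hb\le CMX\le C\varepsilon^{-c}L^9$. In the damped case, $MX\le C\varepsilon^{1-c}L^9$, so
$$\delta h\le\delta hb-\tau\le C\delta MX\le C\varepsilon.$$

The center in (3) for the train $(h,b,v)$ is
$$\frac{(A_\delta-I)Bv}{1-e^{-\delta h\sigma}\mathbf e(h\theta)}=P(\gamma(\tau,v))\,Wv+O(\varepsilon).$$
Also, $A_\delta^{hb}$ is multiplication by $e^{-\tau\sigma}\mathbf e(\gamma'(\tau,v))+O(\varepsilon)$. Comparing (3) with (10) shows that the train ends at $x_f+O(\varepsilon)$. This proves the claim for $d<k$.

*Step 5: the case $d\ge k$.* Now $1\le c\le k$. Take $h=2$. The center in (3) is $-(I+A_\delta)^{-1}Bv=Wv+O(\delta)$ for bounded $v$. The equation $Wv+e^{-\tau\sigma}\mathbf e(\omega')(x_0-Wv)=x_f$ can be written as
$$Wv=x_0+\frac{y}{1-e^{-\tau\sigma}\mathbf e(\omega')}. \tag{11}$$
At $\tau=0$, its right side is $x_0+y(\frac12+\mathrm is)$, where $s=\frac12\cot\pi\omega'\in\mathbb R^k$.

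The restriction of $W$ to $V$ can be any real-linear map $V\to\mathbb C^k$. Since $d+c=n$ and all $y_j\neq0$, the map
$$V\times\mathbb R^c\to\mathbb C^k,\qquad(\dot v,s_1,\dots,s_c)\mapsto W\dot v-\mathrm iy\,(s_1,\dots,s_c,0,\dots,0)$$
is invertible for almost every $W$. Hence (11) has a solution with $\tau=0$ and $\omega'_j=\frac12$ for $j>c$. Its Jacobian in $(v,\omega'_1,\dots,\omega'_c)$ is invertible there.

The implicit function theorem expresses these variables as smooth functions of $\tau\in[0,\tau_0]$ and $(\omega'_{c+1},\dots,\omega'_k)\in Q$, for some $\tau_0>0$ and a closed cube $Q$. For each $\tau$, these solutions $\omega'$ form a graph over $Q$.

Put $M:=\lceil\varepsilon^{-c}L^3\rceil$. For $M<b\le2M$ and small $\varepsilon$, we have $2\delta b\le\tau_0$. Let $D_b$ be the $\varepsilon$-tube about the graph with $\tau=2\delta b$. Each $D_b$ has measure $|Q|(2\varepsilon)^c$.

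Apply Lemma 6 to the uniformly distributed point $2\theta$. Outside a set of measure at most $CL^{-2}$, some such $b$ satisfies $2b\theta\in D_b$. The corresponding solution $v$ of (11) gives a train with error $O(\varepsilon+\delta)=O(\varepsilon)$ and duration at most $4M$. This completes the proof of the claim.

*Step 6: conclusion.* In the undamped case, take $\varepsilon_i=2^{-i}$. In the damped case, define $\varepsilon_i\in(0,1)$ by $\delta_i=\varepsilon_i^c\ln^{-9}(1/\varepsilon_i)$. Then $\ln(1/\varepsilon_i)$ is comparable to $\ln(1/\delta_i)\ge i\ln2$ for large $i$.

In both cases the exceptional sets have measure $O(i^{-2})$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of them. This gives the damped bound. The undamped bound follows for all large $N$ because $\mathcal E_0$ is nonincreasing. □

**Corollary 11 (Sharp exponents).** For the systems (9), fix $\mathcal V\ne\{0\}$ of dimension $d<n$, any $x_0$, and a sequence $0<\delta_i\le2^{-i}$. For almost every $(\theta,B,x_f)$,
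$$\mathcal E_0(N)=N^{-\frac1{n-d}+o(1)},\qquad\mathcal E_{\delta_i}(\infty)=\delta_i^{\frac1{n-d}+o(1)}.$$

*Proof.* Almost every $x_f$ satisfies the hypothesis of Theorem 9, which gives the upper bounds. The first lower bound is (8).

For the second, we have $\|A_\delta^t\|=e^{-\delta\sigma_{\min}t}$, where $\sigma_{\min}=\min_j\sigma_j$. Apply the second part of Theorem 8 with
$$\varepsilon^c=\delta_i\ln^{-4}(1/\delta_i),\qquad N=\Big\lceil\frac{\ln(1/\varepsilon)}{\delta_i\sigma_{\min}}\Big\rceil.$$
In each fixed ball, the targets with $\mathcal E_{\delta_i}(\infty)<\varepsilon$ have volume $O(\ln^{-2}(1/\delta_i))=O(i^{-2})$. The Borel–Cantelli lemma finishes the proof. □

**Example 12.** Take three oscillators, so $n=6$, with typical data in the sense of Corollary 11. Without damping, the time needed for accuracy $\varepsilon$ is $\varepsilon^{-6+o(1)}$ with a fixed pulse, $\varepsilon^{-5+o(1)}$ with one adjustable electrode, and $\varepsilon^{-3+o(1)}$ with three. In the last case, no rest between pulses is needed. With damping $\delta=2^{-i}$, the least errors over all trains are $\delta^{1/6+o(1)}$, $\delta^{1/5+o(1)}$ and $\delta^{1/3+o(1)}$, respectively. △

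**Remark 13.** The exceptional set in Theorem 9 may depend on $x_0$, $x_f$ and the sequence $(\delta_i)$. We do not claim a bound that is uniform over all targets. The energy exponent of Theorem 7 and the time exponent of Corollary 11 are optimized separately.

## 5. Conclusion

Full actuation is necessary for exact controllability by a repeated biphasic pulse. For approximate controllability, one fixed pulse suffices precisely when the system is undamped and nonresonant and every mode is excited. Between these extremes, the number of missing amplitudes determines both the steering-time exponent and the accuracy permitted by light damping, for almost every system of oscillators and almost every target.

It remains open to close the logarithmic gaps, to obtain rates that are uniform in the target, and to find the minimum-energy exponent for adjustable amplitudes.
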